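\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\YY}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Sharp convergence conditions for Tikhonov regularized exterior penalty dynamics}
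\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the forward-backward-forward dynamics with a Tikhonov term and an exterior penalty converge strongly to the least norm solution of a constrained monotone variational inequality. Two integral conditions suffice, and neither involves a derivative of the parameters. For convex penalty functions they are also necessary: for all monotone parameters if the penalty has power growth or is semialgebraic, and under a mild regularity condition on the parameters otherwise. For merely monotone penalty operators we prove convergence under a residual error bound. This covers equilibrium selection in matrix games, where conditions on the Fitzpatrick function can fail for every choice of parameters. We obtain the exact range of admissible power laws, and we identify the limit at the critical coupling of the parameters for linear constraints.
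\end{abstract}

\section{INTRODUCTION}
On a real Hilbert space $\HH$ we are given a maximally monotone operator $A$, a monotone Lipschitz map $D$, and a closed convex set $C$ with normal cone $N_C$. The task is to find the least norm solution $x^*$ of
\begin{equation}\label{P}\tag{P}
0\in\Phi(x):=Ax+Dx+N_C(x).
\end{equation}
The set $C$ is accessible only through a monotone $\frac1\mu$-Lipschitz penalty operator $B$, the basic case being $C=\zer B$.

\begin{example}[Coupling constraints and equilibrium selection]\label{ex:intro}
In a generalized Nash game, $D$ is the pseudogradient and the players share a constraint $Tx\in Q$, with $T$ bounded linear and $Q$ closed convex. Here $B$ is the gradient of $\frac12\dist(Tx,Q)^2$. In equilibrium selection, $A=N_K$ for a strategy set $K$, and $C=\zer(B+N_K)$ consists of the equilibria of a lower level game. If that game is a matrix game, then $B$ is skew-symmetric.
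\end{example}

Staudigl and Qu \cite{SQ} proposed to solve \eqref{P} by the system
\begin{equation}\label{dyn}
\left\{\begin{aligned}
p(t)&=J_{\lambda(t)A}\big(x(t)-\lambda(t)V(t,x(t))\big),\\
\dot x(t)&=p(t)-x(t)+\lambda(t)\big[V(t,x(t))-V(t,p(t))\big],
\end{aligned}\right.
\end{equation}
where $V(t,x)=Dx+\eps(t)x+\beta(t)Bx$, $\eps\downarrow0$, $\beta\uparrow\infty$ and $\limsup\lambda\beta<\mu$. Their main result \cite[Theorem 10]{SQ} asserts that $x(t)\to x^*$ under hypotheses which amount to
\begin{equation}\label{old}
\int_0^\infty\lambda^2\eps^2=\infty,\qquad \dot\eps=o(\lambda^2\eps^3),\qquad \dot\beta=O(\lambda^2\eps^3).
\end{equation}
These restrictions on the derivatives turn out to be unnecessary. On the other hand, \eqref{old} lacks a condition that links $\eps$ to $\beta$, and without one the assertion fails (Example~\ref{ex:counter}).

Our main result, Theorem~\ref{th:main}, replaces \eqref{old} by
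\begin{equation}\label{new}
\int_0^\infty\lambda\eps=\infty,\qquad \int_{I_k}\lambda\,\omega(\beta)\to0 .
\end{equation}
Here $I_0,I_1,\dots$ are consecutive intervals on each of which $\lambda\eps$ has integral one, and $\omega$ is the penalty gap defined in \eqref{gap}. The second condition thus says that $\omega(\beta)=o(\eps)$ on average. For skew-symmetric $B$ the gap need not tend to zero, and the theorem allows the modulus of an error bound to take its place. Theorem~\ref{th:nec} provides converses. For $\eps=(1+t)^{-a}$, $\beta=(1+t)^q$, $\lambda$ proportional to $1/\beta$, and penalties with error bound exponent $\theta$, convergence is guaranteed exactly when
\begin{equation}\label{region}
a+q\le1\quad\text{and}\quad a<\theta q,
\end{equation}
whereas \eqref{old} requires $a+q\le\frac13$. Theorem~\ref{th:crit} gives the limit for coupling constraints when $\eps\beta$ tends to a positive constant.

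\subsection{Related Literature}
System \eqref{dyn} descends from Tseng's method \cite{Tseng}, its continuous version \cite{BB}, and the regularized version in \cite{BGMS}. The closest work is by Peypouquet, Qu and Staudigl \cite{PQS}. For cocoercive and coercive $B$, their Proposition~4 shows that the central path $\bar x(t)$, the zero of $A+V(t,\cdot)$, tends to $x^*$ if $\eps\beta\to\infty$ and a Fitzpatrick gap is $o(\eps)$. Their trajectories converge by tracking this path, as in iterative regularization \cite{Bak}. The inertial algorithm of \cite{QSP} is also analyzed along a central path, with $x^*$ in the interior of $\dom A$.

The second condition in \eqref{new} is a localized and averaged form of the gap condition of \cite{PQS}, which goes back to \cite{AC,BCs}. We need neither coercivity nor cocoercivity, and the proof of our main theorem does not use the central path. For hierarchical variational inequalities that are merely monotone at both levels, the recent methods of \cite{BCCH} give residual rates and weak convergence of averages under a summable Fitzpatrick gap. We obtain norm convergence of the trajectory itself, also when the gap does not vanish, but we prove no rates.

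Several ideas used here are known. Cominetti, Peypouquet and Sorin \cite{CPS} showed that, without a penalty, a vanishing nonintegrable Tikhonov parameter of bounded variation suffices. Multiscale selection in convex minimization was studied by Cabot \cite{Cabot}. Xu \cite{Xu} coupled two vanishing parameters through a H\"older error bound for nonexpansive maps, which corresponds to cocoercive operators. Lemma~\ref{lem:energy} is a variant of the energy estimates in \cite{BB,SQ}, and Lemma~\ref{lem:avg} adapts the ergodic argument of \cite{BaiBre}.

\section{PRELIMINARIES}
\subsection{Notation}
We write $\ball(z,r)$ for a closed ball, $\Pi_K$ for the projection onto $K$, and $J_G=(\Id+G)^{-1}$. For a set-valued $G$ we put $|Gu|=\dist(0,Gu)$. Time arguments are usually omitted.

\begin{fact}[{\cite[Chapters 20--25]{BC}}]\label{f:max}
Let $G$ be maximally monotone. Then $\overline{\dom G}$ and $\zer G$ are closed and convex, and $z\in\zer G$ if and only if $\ip{w,z-u}\le0$ for all $(u,w)\in\gr G$. The sum of $G$ and a monotone Lipschitz map $\HH\to\HH$ is maximally monotone.
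\end{fact}

\begin{fact}[{\cite[Th\'eor\`eme 3.1]{Brezis}}]\label{f:flow}
If $G$ is maximally monotone and $u_0\in\dom G$, then $\dot u\in-Gu$, $u(0)=u_0$, has a Lipschitz solution with values in $\dom G$. The function $|Gu(t)|$ is nonincreasing and equals $\|\dot u(t)\|$ almost everywhere.
\end{fact}

\subsection{Properties of the penalized operators}
Put $K=\overline{\dom A}$, $M=A+D$, $S=\zer\Phi$, and $G_b=M+bB$ for $b>0$.

\begin{assumption}\label{a:data}
(i) $A$ is maximally monotone, and $D,B:\HH\to\HH$ are monotone with Lipschitz constants $1/\eta$ and $1/\mu$.
(ii) $\Phi$ is maximally monotone, $S\neq\emptyset$, and $C\cap K=\zer(B+N_K)$.
\end{assumption}

Maximality of $\Phi$ and solvability are implicit in \cite{SQ} and explicit in \cite{PQS}. The last identity holds by definition in equilibrium selection. It also holds when $C=\zer B$ and either $B$ is cocoercive or $C$ meets the interior of $K$. To see this, let $u\in\zer(B+N_K)$ and $z\in C\cap K$. Then $\ip{Bu,u-z}\le0$, which gives $Bu=0$ in the cocoercive case. If $\ball(z,r)\subset K$, then $r\|Bu\|\le-\ip{Bu,u-z}\le0$. Example~\ref{ex:compat} shows that the identity cannot be omitted.

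Maximality of $A$ gives $A+N_K=A$. Since $-Bz\in N_K(z)$ for $z\in C\cap K$, we obtain
\begin{equation}\label{sign}
\ip{Bu,u-z}\ge\ip{Bz,u-z}\ge0,\qquad Mz\subset G_bz\qquad(z\in C\cap K,\ u\in K).
\end{equation}
For $z\in C\cap K$ and $\xi\in N_C(z)$, define the \emph{penalty gap}
\begin{equation}\label{gap}
\omega_{z,\xi}(b)=\sup\{\ip{\xi-bBu,u-z}:\ u\in K\cap\ball(z,1)\}.
\end{equation}
It is nonincreasing in $b$ and takes values in $[0,\|\xi\|]$. The supremum over all $u\in\HH$ is the Fitzpatrick gap used in \cite{PQS}. We have
\begin{equation}\label{radial}
\ip{\xi-bBu,u-z}\le\omega_{z,\xi}(b)\,(1+\|u-z\|)\qquad(u\in K).
\end{equation}
Indeed, if $d=\|u-z\|>1$ and $v=z+(u-z)/d$, then monotonicity of $B$ bounds the left side by $d\ip{\xi-bBv,v-z}$.

Fix any $\xi^*\in N_C(x^*)$ with $-\xi^*\in Mx^*$, and write $\omega=\omega_{x^*,\xi^*}$. When $\omega$ decays slowly or not at all, we use the residual $\res(u)=\dist(0,Bu+N_K(u))$ and the following optional hypothesis.

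\begin{assumption}\label{a:eb}
There is $r>0$ such that, for $u\in K\cap\ball(x^*,r)$,
\[
Au=A_0u+N_K(u)\qquad\text{and}\qquad\dist(u,C)\le\rho(\res(u)).
\]
Here the sets $A_0u$ are uniformly bounded, and $\rho:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly increasing, with $\rho(0)=0$.
\end{assumption}

The condition on $A$ holds if $A=\partial f+N_K$ with $f:\HH\to\R$ convex and continuous. By local boundedness, it also holds if $x^*$ is an interior point of $\dom A$.

\section{Penalty regulated dynamics}
\subsection{Existence of solutions}
\begin{assumption}\label{a:par}
The functions $\lambda,\eps,\beta:[0,\infty)\to(0,\infty)$ are continuous, and $\eps,\beta$ are $C^1$ and monotone. Moreover $\eps\to0$, $\beta\to\infty$ and $\limsup_{t\to\infty}\lambda\beta<\mu$.
\end{assumption}

Assumptions~\ref{a:data}(i) and \ref{a:par} are in force from now on. They imply $\lambda\to0$. The map $V(t,\cdot)$ has Lipschitz constant $L=1/\eta+\eps+\beta/\mu$. Hence the vector field in \eqref{dyn} is continuous in $t$ and globally Lipschitz in $x$, locally uniformly in $t$. Every initial point therefore gives a unique $C^1$ solution on $[0,\infty)$, and $p$ is continuous with values in $K$.

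Put $E(t)=\int_0^t\lambda\eps$. If $E(\infty)=\infty$, define $t_k$ by $E(t_k)=k$ and let $I_k=[t_k,t_{k+1}]$. We call $f\in\{\eps,\beta\}$ \emph{tempered} if $|\dot f|=O(\lambda\eps f)$. In that case $E(\infty)=\infty$, because $|\log f|\to\infty$, and
\[
\max_{I_k}f\le\Gamma\min_{I_k}f
\]
with $\Gamma\ge1$ independent of $k$. Under \eqref{old}, both $\eps$ and $\beta$ are tempered.

\subsection{Convergence of trajectories}
\begin{lemma}\label{lem:energy}
The vector $W=-\dot x/\lambda-\eps p$ belongs to $G_\beta p$. There is $c>0$ such that, for all large $t$ and all $u\in\HH$,
\begin{align}
2\ip{\dot x,x-u}&\le-2c\|x-p\|^2-2\lambda\ip{W+\eps p,p-u}\label{E0}\\
&\le-c\|x-p\|^2-\tfrac12\lambda\eps\|x-u\|^2+\lambda\eps(\|u\|^2-\|p\|^2)-2\lambda\ip{W,p-u}.\label{E}
\end{align}
If $x$ is bounded, so is $p$.
\end{lemma}
\begin{proof}
We have $(x-p)/\lambda-V(t,x)\in Ap$, so $-\dot x/\lambda\in Ap+V(t,p)$. Choose $c>0$ such that $1-\lambda L\ge c\ge\lambda\eps$ for large $t$. Then $\ip{\dot x,x-p}\le-c\|x-p\|^2$, which gives \eqref{E0}. For \eqref{E}, use
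\[
-2\ip{p,p-u}=\|u\|^2-\|p\|^2-\|p-u\|^2,\qquad \|p-u\|^2\ge\tfrac12\|x-u\|^2-\|x-p\|^2.
\]
Finally, fix $(z,v)\in\gr A$. Since $z=J_{\lambda A}(z+\lambda v)$, we have $\|p-z\|\le\|x-z\|+\lambda\|V(t,x)+v\|$. The last claim follows because $\lambda$ and $\lambda\beta$ are bounded.
\end{proof}

For a compact interval $J$, put $\ell(J)=\int_J\lambda$ and $[f]_J=\ell(J)^{-1}\int_J\lambda f$. A sequence of intervals $(J_n)$ is \emph{long} if $\min J_n\to\infty$ and $\ell(J_n)\to\infty$. A function $\psi$ has \emph{nonpositive means} if $\limsup_n[\psi]_{J_n}\le0$ for every long sequence.

\begin{lemma}\label{lem:avg}
If Assumption~\ref{a:data} holds and $x$ is bounded, then $\|x^*\|^2-\|p\|^2$ has nonpositive means.
\end{lemma}
\begin{proof}
Let $(J_n)$ be long. The averages $[p]_{J_n}$ are bounded and lie in $K$. By Jensen's inequality and weak lower semicontinuity of the norm, it suffices to show that each of their weak cluster points $\hat p$ belongs to $S$.

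Fix $(u,m)\in\gr M$ and put $h=\|x-u\|^2$. By \eqref{E} and monotonicity of $G_\beta$,
\begin{equation}\label{test}
2\lambda\ip{m+\beta Bu,p-u}\le-\dot h+\lambda\eps\|u\|^2.
\end{equation}
Let $s_n=\min J_n$. Since $1/\beta$ is nonincreasing, integration by parts gives $-\int_{J_n}\dot h/\beta\le h(s_n)/\beta(s_n)$. Dividing \eqref{test} by $\beta$ and integrating, we get
\[
\ip{Bu,[p]_{J_n}-u}\le O(1/\beta(s_n)).
\]
Thus $\ip{Bu,\hat p-u}\le0$ for $u\in\dom A$, and by continuity for $u\in K$. Take $u=\hat p+s(v-\hat p)$ with $v\in K$ and let $s\downarrow0$. This gives $\ip{B\hat p,v-\hat p}\ge0$, so $\hat p\in\zer(B+N_K)\subset C$.

Now suppose in addition that $u\in C$. Then $\ip{Bu,p-u}\ge0$ by \eqref{sign}. Integrating \eqref{test} over $J_n$ and dividing by $\ell(J_n)$ yields $\ip{m,\hat p-u}\le0$. Hence $\ip{m+\nu,\hat p-u}\le0$ for every $\nu\in N_C(u)$, and $\hat p\in S$ by Fact~\ref{f:max}.
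\end{proof}

The next lemma passes from averages to the trajectory. It uses the monotonicity of $\eps$ in place of a bound on $\dot\eps$.

\begin{lemma}\label{lem:rec}
Let $E(\infty)=\infty$, let $z\in\HH$, and let $\psi$ be continuous and bounded above. Suppose that for large $k$ there are Lipschitz curves $u_k:I_k\to\HH$ and integrable functions $e_k\ge0$ such that $h_k=\|x-u_k\|^2$ satisfies
\begin{equation}\label{rec}
\dot h_k\le-\tfrac12\lambda\eps h_k+\lambda\eps\psi+e_k(1+h_k)\quad\text{a.e. on }I_k.
\end{equation}
Suppose also that $r_k:=\max_{I_k}\|u_k-z\|\to0$ and $\int_{I_k}e_k\to0$. Then $x$ is bounded. If moreover $\psi$ has nonpositive means, then $x(t)\to z$.
\end{lemma}
\begin{proof}
Let $\psi\le\Psi$ with $\Psi\ge0$, and put $d_k=\|x(t_k)-z\|$. Once $\int_{I_k}e_k\le\frac14$, Gronwall's inequality gives
\[
h_k(t)\le \exp\big(\tfrac14-\tfrac12(E(t)-k)\big)h_k(t_k)+O(1)\qquad(t\in I_k).
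\]
In particular $d_{k+1}\le \exp(-\frac18)d_k+O(1)$. So $(d_k)$ is bounded, and by the same estimate $x$ is bounded.

Let $\psi$ have nonpositive means, and fix $\gamma>0$. There is $\tau>0$ such that $[\psi]_J\le\gamma$ whenever $\min J\ge\tau$ and $\ell(J)=\tau$. Otherwise the choices $\tau=1,2,\dots$ would produce a long sequence with means above $\gamma$. Any compact interval $J\subset[\tau,\infty)$ splits into intervals with $\ell=\tau$ and a remainder with $\ell<\tau$. Therefore $\int_J\lambda(\psi-\gamma)\le\Psi\tau$.

Since $\eps$ is positive and nonincreasing, the second mean value theorem gives
\[
\int_J\lambda\eps(\psi-\gamma)\le\eps(\min J)\Psi\tau .
\]
For $J\subset I_k$ and large $k$, it follows that $\int_J\lambda\eps\psi\le\gamma+\eps(t_k)\Psi\tau$. As $\gamma$ was arbitrary, the supremum $m_k\ge0$ of $\int_J\lambda\eps\psi$ over the intervals $J\subset I_k$ tends to zero.

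Apply the second mean value theorem again, now with an increasing weight:
\[
\int_{t_k}^t\exp\big(\tfrac12(E(s)-E(t))\big)(\lambda\eps\psi)(s)\,ds\le m_k\qquad(t\in I_k).
\]
The $h_k$ are uniformly bounded and $h_k=\|x-z\|^2+O(r_k)$. Integrating \eqref{rec} thus gives, uniformly on $I_k$,
\[
\|x(t)-z\|^2\le\exp\big(-\tfrac12(E(t)-k)\big)d_k^2+o(1).
\]
Taking $t=t_{k+1}$ shows that $d_k\to0$, and then $x(t)\to z$.
\end{proof}

Under an error bound we compare $x$ with the following curves, which are constructed in the Appendix.

\begin{proposition}\label{p:curves}
Let Assumptions~\ref{a:data} and \ref{a:eb} hold, let $\beta$ be tempered, and let $\int_{I_k}\lambda\rho(1/\beta)\to0$. For large $k$ there are Lipschitz curves $u_k:I_k\to\HH$ with $\max_{I_k}\|u_k-x^*\|\to0$ and, for almost every $t\in I_k$, vectors $w_k\in G_\beta u_k$ such that
\[
\|w_k\|\le c_1,\qquad\|\dot u_k+\lambda w_k\|\le c_1\lambda/\beta .
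\]
The constant $c_1$ does not depend on $k$.
\end{proposition}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:data} and \ref{a:par} hold, and let $\int_0^\infty\lambda\eps=\infty$. Assume one of the following:
\begin{itemize}
\item[(a)] $\int_{I_k}\lambda\,\omega(\beta)\to0$;
\item[(b)] Assumption~\ref{a:eb} holds, $\beta$ is tempered, and $\int_{I_k}\lambda\,\rho(1/\beta)\to0$.
\end{itemize}
Then every solution of \eqref{dyn} converges strongly to $x^*=\Pi_S(0)$.
\end{theorem}
\begin{proof}
We verify \eqref{rec} with $z=x^*$ and $\psi=\|x^*\|^2-\|p\|^2$. Lemma~\ref{lem:rec} then shows that $x$ is bounded, Lemma~\ref{lem:avg} shows that $\psi$ has nonpositive means, and Lemma~\ref{lem:rec} gives convergence.

(a) Take $u_k\equiv x^*$. Since $W-\beta Bp\in Mp$ and $-\xi^*\in Mx^*$, monotonicity and \eqref{radial} give
\[
-2\lambda\ip{W,p-x^*}\le2\lambda\ip{\xi^*-\beta Bp,p-x^*}\le2\lambda\omega(\beta)\big(1+\sqrt{h_k}+\|x-p\|\big).
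\]
For large $t$ we have $\lambda\omega(\beta)\le c$. By Young's inequality, the right side is then at most $c\|x-p\|^2+\lambda\omega(\beta)(4+h_k)$. So \eqref{E} yields \eqref{rec} with $e_k=4\lambda\omega(\beta)$.

(b) Take $u_k$ and $w_k$ from Proposition~\ref{p:curves}. Then
\[
\dot h_k\le2\ip{\dot x,x-u_k}+2\lambda\ip{w_k,x-u_k}+2c_1\frac\lambda\beta\sqrt{h_k}.
\]
Insert \eqref{E} and use $\ip{W,p-u_k}\ge\ip{w_k,p-u_k}$. The terms containing $w_k$ combine to
\[
2\lambda\ip{w_k,x-p}\le c\|x-p\|^2+c_1^2\lambda^2/c .
\]
We have $\lambda^2=O(\lambda/\beta)$ and $\|u_k\|^2=\|x^*\|^2+O(r_k)$. Hence \eqref{rec} holds with $e_k$ a constant multiple of $\lambda/\beta+r_k\lambda\eps$. Concavity gives $\rho(1)/\beta\le\rho(1/\beta)$ for $\beta\ge1$, so $\int_{I_k}e_k\to0$.
\end{proof}

Condition (a) holds if $\omega(\beta)=o(\eps)$, and also if $\int_0^\infty\lambda\omega(\beta)<\infty$. For comparison, the next statement, proved in the Appendix, describes what can be concluded from derivative bounds alone.

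\begin{proposition}\label{p:track}
Let $|\dot\eps|+\dot\beta=o(\lambda\eps^2)$, which is weaker than \eqref{old}. If $x$ or the central path $\bar x$ is bounded, then $\|x-\bar x\|\to0$. In particular, $x(t)\to x^*$ if and only if $\bar x(t)\to x^*$.
\end{proposition}

\subsection{Necessity of the conditions}
A single problem may converge under weaker conditions. We therefore fix the penalty and ask which parameters work for all problems that use it. Let $C=\zer B$ with $\emptyset\ne C\ne\HH$. A \emph{problem with penalty $B$} is an instance of \eqref{P} satisfying Assumption~\ref{a:data} on a product of Hilbert spaces $\HH\times\YY$, with constraint set $C\times\YY$ and penalty operator $(u,s)\mapsto(Bu,0)$. The factor $\YY$ allows for unconstrained variables. The problem is \emph{affine} if $A=0$ and $D$ is affine. In this subsection, $\omega_{z,\xi}$ is computed with $K=\HH$.

Suppose $B=\nabla g$ with $g$ convex and $\min g=0$. We say that $g$ has \emph{power growth with exponent} $\theta\in(0,1]$ if, on each bounded set, it lies between two positive multiples of $\dist(\cdot,C)^{1+1/\theta}$. For instance, $\frac12\|Tu-y\|^2$ has power growth with $\theta=1$ when $T$ has closed range containing $y$.

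\begin{theorem}\label{th:nec}
Suppose that, for every affine problem with penalty $B$, all solutions of \eqref{dyn} converge strongly to the least norm solution. Then:
\begin{itemize}
\item[(i)] $\int_0^\infty\lambda\eps=\infty$.
\item[(ii)] If $\beta$ is tempered, then $\int_{I_k}\lambda/\beta\to0$.
\item[(iii)] Let $B=\nabla g$ as above. Assume that $\beta$ is tempered, or $\eps$ is tempered, or $g$ is semialgebraic on $\R^n$, or $g$ has power growth. Then
\begin{equation}\label{allgap}
\int_{I_k}\lambda\,\omega_{z,\xi}(\beta)\to0\qquad\text{for all }(z,\xi)\in\gr N_C .
\end{equation}
Under power growth with exponent $\theta$, also $\int_{I_k}\lambda\beta^{-\theta}\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
For an affine problem, denote the two curves in \eqref{dyn} by $X=(x,s)$ and $P=(p,\sigma)$. Then $P=X-\lambda V(t,X)$ and $\dot X=-\lambda V(t,P)$. By hypothesis $X$ converges and $Bx\to0$, so $P$ has the same limit as $X$. For a Lipschitz curve $U=(u,0)$, inequality \eqref{E0} and monotonicity of $D$ give
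\begin{equation}\label{nec}
\lambda\ip{DU,P-U}+\lambda\beta\ip{Bp,p-u}\le R_U,
\end{equation}
where
\[
R_U=-\tfrac12\tfrac{d}{dt}\|X-U\|^2-\lambda\eps\ip{P,P-U}-\ip{\dot u,x-u}.
\]

(i) Take $\YY=\R$ and $D=0$. Then $\dot s=-\lambda\eps(1-\lambda\eps)s$. If $s(0)\ne0$, the required limit $s\to0$ forces $E(\infty)=\infty$.

(ii) Since $C\ne\HH$, there is $(z,\xi)\in\gr N_C$ with $\xi\ne0$. Take $\YY=\HH$ and $D(u,s)=(s-\xi,z-u)$. The solution set is $\{z\}\times(\xi-N_C(z))$, so $X,P\to(z,0)$. Moreover $\lambda(p-z)=\dot s+\lambda\eps\sigma$.

On $I_k$ use the constant $u=z+\mu\xi/(2\beta(t_{k+1}))$ and put $\zeta=\xi-\beta Bu$. We have $\|\beta Bu\|\le\|\xi\|/2$. As $\beta$ is monotone, the norm and the total variation of $\zeta$ on $I_k$ are bounded uniformly in $k$. By \eqref{nec} and monotonicity of $B$,
\[
\lambda\ip{\zeta-\sigma,u-z}\le R_U+\ip{\zeta,\dot s+\lambda\eps\sigma}.
\]
The quantities $X-U$, $P-U$, $s$ and $\sigma$ tend to zero uniformly on $I_k$. After integrating $\ip{\zeta,\dot s}$ by parts, we see that the integral of the right side over $I_k$ tends to zero. Once $\|\sigma\|\le\|\xi\|/4$, the left side is at least $\lambda\mu\|\xi\|^2/(8\Gamma\beta)$. This proves (ii).

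(iii) Fix $(z,\xi)\in\gr N_C$. We may assume $\xi\neq0$, since $\omega_{z,0}=0$. For large $k$, let $u_k:I_k\to\ball(z,1)$ be Lipschitz curves of length at most one with $\ip{\xi,u_k-z}\ge0$. We claim that, for every $\gamma>0$,
\begin{equation}\label{claim}
\limsup_k\int_{I_k}\lambda\big[\ip{\xi,u_k-z}-\gamma\beta g(u_k)\big]\le0 .
\end{equation}
Take $N\ge1/\gamma$, $\YY=\R$ and
\[
D(u,s)=\big((s-N-1)\xi,\,-\ip{\xi,u-z}\big).
\]
This map is monotone because its linear part is skew-symmetric. With $F=\{u\in C:\ip{\xi,u-z}=0\}$, the solution set contains $F\times\{0\}$ and is contained in $F\times\R$. Thus $X,P\to(\Pi_F(0),0)$, a point of norm at most $\|z\|$. In \eqref{nec}, use $\ip{Bp,p-u_k}\ge-g(u_k)$ and $\lambda\ip{\xi,p-z}=\dot s+\lambda\eps\sigma$. This gives
\[
\lambda\big[(N+1-\sigma)\ip{\xi,u_k-z}-\beta g(u_k)\big]\le R_U+(N+1)(\dot s+\lambda\eps\sigma).
\]
Once $\sigma\le1$, the left side is at least $N$ times the integrand in \eqref{claim}. The integral of the last term over $I_k$ tends to zero. Also, $\limsup_k\int_{I_k}R_U$ is bounded above by a constant that depends only on $\|z\|$. Dividing by $N$ and letting $N\to\infty$ proves \eqref{claim}.

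For each $b$ choose $v(b)\in\ball(z,1)$ attaining at least half the supremum in \eqref{gap}. Convexity gives $g(v)\le\ip{Bv,v-z}$, so
\[
\ip{\xi,v(b)-z}-b\,g(v(b))\ge\tfrac12\omega_{z,\xi}(b)\ge0 .
\]
We now apply \eqref{claim} in each of the four cases.

If $\beta$ is tempered, take $u_k\equiv v(\beta(t_k))$ and $\gamma=1/\Gamma$. The bracket in \eqref{claim} is at least $\frac12\omega_{z,\xi}(\beta(t_k))\ge\frac12\omega_{z,\xi}(\beta)$, which gives \eqref{allgap}.

If $\eps$ is tempered, take $u_k\equiv v(\beta(t_{k+1}))$ and $\gamma=1$. We get $\omega_{z,\xi}(\beta(t_{k+1}))\,\ell(I_k)\to0$. This gives \eqref{allgap}, because
\[
\ell(I_{k+1})\le1/\eps(t_{k+2})\le\Gamma^2/\eps(t_k)\le\Gamma^2\ell(I_k).
\]

If $g$ is semialgebraic, then $v$ can be chosen semialgebraic, and its coordinates are $C^1$ and monotone for large $b$ (definable choice and the monotonicity theorem \cite{vdD}). Being bounded, $v$ has finite length near infinity. So we may take $u_k=v\circ\beta$ and $\gamma=1$.

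If $g$ has power growth, take $u_k=z+\beta^{-\theta}\xi$. Then $\beta g(u_k)=O(\beta^{-\theta})$, and a small $\gamma$ yields $\int_{I_k}\lambda\beta^{-\theta}\to0$. This implies \eqref{allgap}, since for some $c_2>0$
\begin{equation}\label{power}
\omega_{z,\xi}(b)\le\sup_{d\ge0}\big(\|\xi\|d-c_2b\,d^{1+1/\theta}\big)=O(b^{-\theta}).
\end{equation}
Here we used $\ip{\xi,u-z}\le\|\xi\|\dist(u,C)$.
\end{proof}

\begin{corollary}\label{c:iff}
In each of the four cases of Theorem~\ref{th:nec}(iii), the following are equivalent:
\begin{itemize}
\item[(1)] for every problem with penalty $B$, all solutions of \eqref{dyn} converge strongly to the least norm solution;
\item[(2)] $\int_0^\infty\lambda\eps=\infty$ and \eqref{allgap} holds.
\end{itemize}
Under power growth, \eqref{allgap} can be replaced by $\int_{I_k}\lambda\beta^{-\theta}\to0$.
\end{corollary}
\begin{proof}
Normal vectors to $C\times\YY$ have the form $(\xi,0)$, so the gap of any problem with penalty $B$ is bounded by some $\omega_{z,\xi}$. Now combine Theorem~\ref{th:main}(a), Theorem~\ref{th:nec} and \eqref{power}.
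\end{proof}

\begin{remark}
The integral condition in Theorem~\ref{th:main}(b) is optimal for every modulus $\rho$. On $\R$ let $Bu=c_0\operatorname{sign}(u)\rho^{-1}(\min\{|u|,\rho(1)\})$, with $c_0\in(0,1]$ small enough that $B$ is $\frac1\mu$-Lipschitz. This is the derivative of a convex function, and it satisfies the error bound near $0$ with modulus $\rho/c_0$. Testing \eqref{gap} at $u=\rho(1/(2b))$ gives $\omega_{0,1}(b)\ge\rho(1/b)/4$ for large $b$. For tempered $\beta$, Theorem~\ref{th:nec}(iii) thus makes $\int_{I_k}\lambda\rho(1/\beta)\to0$ necessary.
\end{remark}

\begin{remark}\label{r:power}
Let $\eps=(1+t)^{-a}$, $\beta=(1+t)^q$ and $\lambda=\lambda_0/\beta$, with $a,q>0$ and $0<\lambda_0<\mu$. Then $E(\infty)=\infty$ if and only if $a+q\le1$, and in that case $\eps$ and $\beta$ are tempered. The integrals $\int_{I_k}\lambda\beta^{-\theta}$ tend to zero if $a<\theta q$ and are at least one otherwise. So \eqref{region} is sufficient when $\omega(b)=O(b^{-\theta})$, and also when Assumption~\ref{a:eb} holds with $\rho(s)$ a multiple of $s^\theta$. It is necessary for every $g$ with power growth of exponent $\theta$. By Theorem~\ref{th:nec}(i) and (ii), the conditions $a+q\le1$ and $a<q$ are necessary for every $B$ with $\emptyset\ne\zer B\ne\HH$. This excludes the choice $a>q$ suggested in \cite[Remark 1]{SQ}.
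\end{remark}

\subsection{The critical coupling}
For the coupling constraints of Example~\ref{ex:intro} we can describe what happens at the threshold. We use the classical reading of a quadratic penalty as a Tikhonov term for the multiplier. Let $T:\HH\to\YY$ be bounded linear, and let $Q\subset\YY$ be nonempty, closed and convex. The Karush--Kuhn--Tucker pairs of \eqref{P} with $C=T^{-1}Q$ are the zeros of
\[
\mathbf M(u,v)=(Mu+T^*v)\times(N_Q^{-1}(v)-Tu),
\]
which is maximally monotone by Fact~\ref{f:max}. Assumption~\ref{a:data}(ii) is not needed here.

\begin{theorem}\label{th:crit}
Let $B=T^*(\Id-\Pi_Q)T$ and $\zer\mathbf M\ne\emptyset$. Suppose that $\int_0^\infty\lambda\eps=\infty$ and $\eps\beta\to\kappa\in(0,\infty)$. Then $x(t)\to x_\kappa$ strongly, where $(x_\kappa,y_\kappa)$ is the minimizer of $\|u\|^2+\|v\|^2/\kappa$ over $\zer\mathbf M$.
\end{theorem}
\begin{proof}
Put $y=\beta(Tp-\Pi_QTp)$. Then $\beta Bp=T^*y$ and $y\in N_Q(Tp-y/\beta)$, so $(W,-y/\beta)\in\mathbf M(p,y)$. Let $(m,m')\in\mathbf M(u,v)$ and $h=\|x-u\|^2$. By \eqref{E}, monotonicity of $\mathbf M$, and $2\ip{y,y-v}\ge\|y\|^2-\|v\|^2$,
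\begin{equation}\label{kkt}
\dot h+2\lambda\big(\ip{m,p-u}+\ip{m',y-v}\big)\le-\tfrac12\lambda\eps h+\lambda\eps\Big[\|u\|^2-\|p\|^2+\frac{\|v\|^2-\|y\|^2}{\eps\beta}\Big].
\end{equation}
The bracket is bounded above. Denote it by $\psi$ when $(u,v)=(x_\kappa,y_\kappa)$. With $(m,m')=0$ we obtain \eqref{rec} for $u_k\equiv x_\kappa$ and $e_k=0$. By Lemma~\ref{lem:rec}, $x$ is bounded, and it remains to show that $\psi$ has nonpositive means.

Suppose that $[\psi]_{J_n}\ge\gamma>0$ along a long sequence. Then the means of $\|p\|^2+\|y\|^2$ are bounded, so we may assume $([p]_{J_n},[y]_{J_n})\rightharpoonup(\hat p,\hat y)$. Integrate \eqref{kkt} over $J_n$ and divide by $\ell(J_n)$. In the limit,
\[
\ip{m,\hat p-u}+\ip{m',\hat y-v}\le0
\]
on the whole graph of $\mathbf M$, so $(\hat p,\hat y)\in\zer\mathbf M$. By Jensen's inequality and weak lower semicontinuity,
\[
\limsup_n[\psi]_{J_n}\le\|x_\kappa\|^2+\|y_\kappa\|^2/\kappa-\|\hat p\|^2-\|\hat y\|^2/\kappa\le0,
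\]
a contradiction.
\end{proof}

\section{Examples}
\begin{example}[The conditions \eqref{old} are not sufficient]\label{ex:counter}
On $\R^2$ let $A=0$, $D(u,s)=(s-1,-u)$ and $B(u,s)=(u,0)$. Then $S=C=\{0\}\times\R$ and $x^*=0$. With $T(u,s)=u$ and $Q=\{0\}$, the multiplier at $(0,s)$ is $1-s$. Hence $x_\kappa=(0,1/(1+\kappa))$. The parameters $\eps=(1+t)^{-1/6}$, $\beta=(1+t)^{1/6}$ and $\lambda=1/(4\beta)$ satisfy all hypotheses of \cite[Theorem 10]{SQ}. Yet by Theorem~\ref{th:crit}, every trajectory tends to $(0,\frac12)$. The discrepancy comes from step (i) in the proof of \cite[Proposition 4]{SQ}, where the term containing the normal vector is dropped.
\end{example}

\begin{example}[The role of $K$]\label{ex:compat}
Let $K=\R\times\{0\}$, $A=N_K$, $D=0$ and $B(u,s)=(-s,u-1)$. For $C=\zer B=\{(1,0)\}$, all of Assumption~\ref{a:data} holds except the identity $C\cap K=\zer(B+N_K)$. The infeasible constant curve $x=p=0$ solves \eqref{dyn} for all parameters.
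\end{example}

\begin{example}[Selection in matrix games]
Let $K\subset\R^n$ be a polyhedron, $B$ affine and monotone, $A=N_K$ and $C=\zer(B+N_K)$. Let $D$ be any monotone Lipschitz map with $S\ne\emptyset$. By Robinson's theorem on polyhedral multifunctions \cite{Rob}, $\dist(u,C)$ is at most a constant times $\res(u)$ whenever $\res(u)$ is small. After enlarging the constant, this holds on $K\cap\ball(x^*,1)$. Thus Theorem~\ref{th:main}(b) gives $x(t)\to x^*$ for the parameters of Remark~\ref{r:power} whenever $a<q$ and $a+q\le1$.

Now let $B$ be skew-symmetric and let $x^*$ lie in the relative interior of $K$, as for a completely mixed equilibrium of a matrix game. Then $\ip{Bu,u-x^*}=\ip{Bx^*,u-x^*}=0$ on $K$. Unless $\xi^*\perp K-K$, the gap $\omega$ is a positive constant. Condition (a) and the gap condition of \cite{PQS} then fail for every choice of parameters.
\end{example}

\begin{example}[Unknown exponent]
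Let $K\subset\R^n$ and $B$ be semialgebraic, $C=\zer(B+N_K)$, and $A=\partial f+N_K$ with $f$ finite and convex. Assume $S\neq\emptyset$. The continuous semialgebraic function $\|u-\Pi_K(u-Bu)\|$ is at most $\res(u)$ and vanishes exactly on $C$. By the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, a multiple of some power $\theta\in(0,1]$ of this function bounds $\dist(u,C)$ on $K\cap\ball(x^*,1)$. Consequently the single choice
\[
\eps=1/\log(2+t),\qquad\beta=\sqrt{1+t},\qquad\lambda=\mu/(2\beta)
\]
satisfies Theorem~\ref{th:main}(b) for all such problems, with no knowledge of $\theta$.
\end{example}

\section*{APPENDIX}
\begin{proof}[Proof of Proposition~\ref{p:curves}]
On each $I_k$ we run the penalized flow without its Tikhonov term, starting from $x^*$. Choose a nondecreasing right-continuous step function $b$ on $I_k$, with finitely many values, such that $b(t_k)=\beta(t_k)$ and $0\le\beta-b\le1/\beta$. All operators $G_b$ have domain $\dom A$. We can therefore apply Fact~\ref{f:flow} on each step, in the time variable $\int\lambda$, to obtain a Lipschitz curve $u=u_k$ with
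\[
\dot u\in-\lambda G_bu,\qquad u(t_k)=x^*.
\]
Let $[t_k,t']\subset I_k$ be the largest interval on which $u$ stays in $\ball(x^*,r)$. Let $\Lambda\ge1$ bound the norms of all elements of $A_0v+Dv$ for $v\in K\cap\ball(x^*,r)$.

\emph{Step 1: velocity and residual.} Let $v\in\dom A\cap\ball(x^*,r)$ and $0<b_1\le b_2$. Write the least norm element of $G_{b_1}v$ as $w=m+\nu+b_1Bv$, with $m\in A_0v+Dv$ and $\nu\in N_K(v)$. Since $N_K(v)$ is a cone,
\[
\frac{w-m}{b_1}\in Bv+N_K(v),\qquad \frac{b_2}{b_1}w-\Big(\frac{b_2}{b_1}-1\Big)m\in G_{b_2}v .
\]
It follows that
\[
\res(v)\le\frac{|G_{b_1}v|+\Lambda}{b_1},\qquad\frac{|G_{b_2}v|+\Lambda}{b_2}\le\frac{|G_{b_1}v|+\Lambda}{b_1}.
\]
So on $[t_k,t']$ the quantity $(|G_bu|+\Lambda)/b$ does not increase at the jumps of $b$. By Fact~\ref{f:flow} it does not increase between them. By \eqref{sign} we have $-\xi^*\in G_bx^*$, so its initial value is at most $(\|\xi^*\|+\Lambda)/\beta(t_k)$. With $R=\Gamma(\|\xi^*\|+\Lambda)\ge1$, we obtain
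\[
\res(u)\le R/\beta,\qquad\|\dot u\|\le R\lambda\qquad\text{a.e. on }[t_k,t'].
\]

\emph{Step 2: distance to $x^*$.} We use, in turn, monotonicity of $G_b$, the inclusion $\xi^*\in N_C(x^*)$, and the error bound together with concavity of $\rho$. Almost everywhere on $[t_k,t']$,
\[
\tfrac12\tfrac d{dt}\|u-x^*\|^2\le\lambda\ip{\xi^*,u-x^*}\le\lambda\|\xi^*\|\dist(u,C)\le R\|\xi^*\|\,\lambda\rho(1/\beta).
\]
Hence $\|u-x^*\|^2\le2R\|\xi^*\|\int_{I_k}\lambda\rho(1/\beta)$, and this bound tends to zero. For large $k$ it is less than $r^2$, which forces $t'=t_{k+1}$.

Finally, $w_k=-\dot u/\lambda+(\beta-b)Bu$ belongs to $G_\beta u$. It satisfies the required bounds, because $B$ is bounded on $\ball(x^*,r)$ and $\beta-b\le1/\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:track}]
Strong monotonicity gives
\[
\eps(s)\|\bar x(s)-\bar x(t)\|\le|\eps(s)-\eps(t)|\,\|\bar x(t)\|+|\beta(s)-\beta(t)|\,\|B\bar x(t)\|.
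\]
So $\bar x$ is locally Lipschitz and $\|\dot{\bar x}\|\le o(\lambda\eps)(1+\|\bar x\|)$ almost everywhere. Put $h=\|x-\bar x\|^2$. Either boundedness assumption gives $\|\bar x\|\le O(1)+\sqrt h$. Since $-\eps\bar x\in G_\beta\bar x$,
\[
\ip{W+\eps p,p-\bar x}\ge\eps\|p-\bar x\|^2\ge\tfrac12\eps h-\eps\|x-p\|^2 .
\]
Now \eqref{E0} yields $\dot h\le-\lambda\eps h+o(\lambda\eps)(1+h)$. As $\eps$ is tempered, $E(\infty)=\infty$, and Gronwall's inequality gives $h\to0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{SQ} M. Staudigl and S. Qu, Tikhonov regularized exterior penalty dynamics for constrained variational inequalities, arXiv:2403.13460.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\bibitem{BB} S. Banert and R. I. Bo\c{t}, A forward-backward-forward differential equation and its asymptotic properties, arXiv:1503.07728.
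\bibitem{BGMS} R. I. Bo\c{t}, S.-M. Grad, D. Meier and M. Staudigl, Inducing strong convergence of trajectories in dynamical systems associated to monotone inclusions with composite structure, arXiv:1911.04758.
\bibitem{PQS} J. Peypouquet, S. Qu and M. Staudigl, Asymptotic behavior of penalty dynamics for constrained variational inequalities, arXiv:2503.03902.
\bibitem{Bak} A. B. Bakushinskii, Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization, \emph{USSR Comput. Math. Math. Phys.} 17(6) (1977), 12--24.
\bibitem{QSP} S. Qu, M. Staudigl and J. Peypouquet, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495.
\bibitem{AC} H. Attouch and M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, \emph{J. Differential Equations} 248 (2010), 1315--1344.
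\bibitem{BCs} R. I. Bo\c{t} and E. R. Csetnek, Approaching the solving of constrained variational inequalities via penalty term-based dynamical systems, arXiv:1503.01871.
\bibitem{BCCH} R. I. Bo\c{t}, E. Chenchene, E. R. Csetnek and D. A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.
\bibitem{CPS} R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, \emph{J. Differential Equations} 245 (2008), 3753--3763.
\bibitem{Cabot} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, \emph{SIAM J. Optim.} 15 (2005), 555--572.
\bibitem{Xu} H.-K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, \emph{Taiwanese J. Math.} 14 (2010), 463--478.
\bibitem{BaiBre} J.-B. Baillon and H. Brezis, Une remarque sur le comportement asymptotique des semigroupes non lin\'eaires, \emph{Houston J. Math.} 2 (1976), 5--7.
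\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{Brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Stud.} 14 (1981), 206--214.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\end{thebibliography}
\end{document}
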